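\documentclass[prl,aps,amsmath,amssymb,reprint]{revtex4-1}
\usepackage{bm}
\begin{document}

\title{A short proof of the master stability criterion for adaptive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an adaptive network every link carries a dynamical variable, so the stability problem for $N$ synchronized nodes involves more than $N^2$ equations. For a class of networks with relaxing coupling weights, constant nonzero in-degree, and a diagonalizable Laplacian, Berner, Vock, Sch\"oll, and Yanchuk reduced this problem to one small system per Laplacian eigenvalue. Their derivation rests on a change of coordinates in the space of all links. In this Letter, we prove their criterion under the same assumptions and without that construction. The proof consists of a weighted summation of the linearized equations and one scalar integration. It applies equally to linear stability transverse to the synchronization manifold. We also show that the criterion, with the zero eigenvalue included, characterizes local exponential stability in the nonlinear network.
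\end{abstract}

\maketitle

Networks of interacting dynamical units describe systems as different as neuronal populations, laser arrays, and power grids. Their most basic collective state is complete synchronization, in which all units follow one trajectory~\cite{PIK01,ARE08}. Whether this state is observed depends on its stability, and thus on both the units and the graph that connects them.

For static networks, Pecora and Carroll separated these two influences by resolving a perturbation into eigenmodes of the coupling matrix~\cite{PEC98}. All modes obey the same small linear system, with the eigenvalue as a parameter. The largest Lyapunov exponent of this system is the master stability function. Nishikawa and Motter later treated coupling matrices that cannot be diagonalized~\cite{NIS06}.

In adaptive networks, such as neurons with plastic synapses, the links respond to the nodes and can be perturbed as well~\cite{GRO08,BER23}. Berner, Vock, Sch\"oll, and Yanchuk obtained a master stability criterion for a broad class of such networks~\cite{BER21}. They construct coordinates in which the linearization splits into a master and a slave system, and then diagonalize the master system. The extensions to heterogeneous adaptation rules~\cite{BER21b} and to higher-order interactions~\cite{ANW24} use the same splitting, and we know of no earlier proof of the general criterion that avoids it. A different approach, based on feedback between nodes and links, gives sufficient conditions for the stability of steady states~\cite{KAS25}.

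In this Letter, we show that the splitting is unnecessary. Summing the linearized equations against a left eigenvector of the Laplacian gives the master stability equation directly. The sums discard most of the link variables. This does no harm, because each link relaxes by itself once the nodes have synchronized.

The networks of Ref.~\cite{BER21} have the form
\begin{align}
\dot{\bm{x}}_i&=f(\bm{x}_i)-\sigma\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(\bm{x}_i,\bm{x}_j),\label{eq:x}\\
\dot{\kappa}_{ij}&=-\epsilon\left[\kappa_{ij}+a_{ij}h(\bm{x}_i-\bm{x}_j)\right],\label{eq:k}
\end{align}
with node states $\bm{x}_i\in\mathbb{R}^d$, weights $\kappa_{ij}\in\mathbb{R}$, constants $\sigma,\epsilon>0$, and continuously differentiable functions $f$, $g$, and $h$. The adjacency matrix $A$ has entries $a_{ij}\in\{0,1\}$ and need not be symmetric. All its rows have the same sum $r$. As in Ref.~\cite{BER21}, whose formulas contain $1/r$, this sum is nonzero. The Laplacian is $L=r\mathbb{I}_N-A$. A synchronous solution is given by $\bm{x}_i=\bm{s}(t)$ and $\kappa_{ij}=-a_{ij}h(0)$, where
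\begin{equation}
\dot{\bm{s}}=f(\bm{s})+\sigma r h(0)g(\bm{s},\bm{s}),\qquad t\ge0.\label{eq:s}
\end{equation}

Let $\xi_i$ and $\chi_{ij}$ be the variations of $\bm{x}_i$ and $\kappa_{ij}$ about this solution. Linearization gives
\begin{align}
\dot\xi_i&=P\xi_i-\sum_{j=1}^N a_{ij}\left[Q(\xi_i-\xi_j)+b\,\chi_{ij}\right],\label{eq:xi}\\
\dot\chi_{ij}&=-\epsilon\left[\chi_{ij}+a_{ij}\,c\,(\xi_i-\xi_j)\right],\label{eq:chi}
\end{align}
with the constant row vector $c=\mathrm{D}h(0)$ and
\begin{align*}
P(t)&=\mathrm{D}f(\bm{s})+\sigma r h(0)\left[\mathrm{D}_1g(\bm{s},\bm{s})+\mathrm{D}_2g(\bm{s},\bm{s})\right],\\
Q(t)&=\sigma h(0)\,\mathrm{D}_2g(\bm{s},\bm{s}),\qquad b(t)=\sigma g(\bm{s},\bm{s}).
\end{align*}
Here $\mathrm{D}_1g$ and $\mathrm{D}_2g$ are the derivatives of $g$ in its two arguments. As in Ref.~\cite{BER21}, local stability is measured by the Lyapunov exponents of this system: the synchronous solution is \emph{locally stable} if the largest of them is negative.

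The master stability function $\Lambda(\mu)$ is the largest Lyapunov exponent of
\begin{align}
\dot\zeta&=(P-\mu Q)\zeta-b\,\kappa,\label{eq:zeta}\\
\dot\kappa&=-\epsilon\left(\kappa+\mu\,c\,\zeta\right),\label{eq:kappa}
\end{align}
where $\zeta\in\mathbb{C}^d$ and $\kappa,\mu\in\mathbb{C}$. These are Eqs.~(7)--(8) of Ref.~\cite{BER21}, since
\[
P-\mu Q=\mathrm{D}f+\sigma r h(0)\left[\mathrm{D}_1g+(1-\mu/r)\mathrm{D}_2g\right].
\]
The criterion states that, for diagonalizable $L$, local stability holds exactly when $\Lambda(\mu)<0$ for every eigenvalue $\mu$ of $L$.

Our proof uses a row vector $u\ne0$ with $uL=\mu u$ and the two sums
\begin{equation}
\zeta=\sum_i u_i\xi_i,\qquad \kappa=\sum_{i,j}u_ia_{ij}\chi_{ij}.\label{eq:sums}
\end{equation}
They solve Eqs.~\eqref{eq:zeta}--\eqref{eq:kappa} and can be given any initial values, so the criterion is necessary. The sums $\zeta$ determine the $\xi_i$, and by Eq.~\eqref{eq:chi} the $\chi_{ij}$ decay when the $\xi_i$ do, so it is sufficient. The complete proof is Sec.~\ref{sec:proof} of the Supplemental Material below.

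The use of eigenmodes is due to Ref.~\cite{PEC98}, and the row sums $\sum_ja_{ij}\chi_{ij}$ already occur among the master variables of Ref.~\cite{BER21}. Row sums of link variables also relate adaptive networks to oscillators with inertia~\cite{BER21c}. Our simplification is that the sums~\eqref{eq:sums} need not be completed to a coordinate system. For that completion, Ref.~\cite{BER21} writes the linearization in Kronecker form with three auxiliary matrices, determines an invariant subspace of dimension $N^2-N$, orthonormalizes a basis of it, and inverts and conjugates by a block matrix of order $N^2+Nd$. All of these steps drop out. The short proof also covers two points that the original leaves to the reader: the decay of the slave variables, and Laplacians that are diagonalizable but not by a unitary matrix.

Two further readings of the criterion are treated in the Supplemental Material. For oscillatory states one omits the trivial eigenvalue $\mu=0$~\cite{VOC21}. The same proof shows that the other $N-1$ eigenvalues decide linear stability transverse to the synchronization manifold (Sec.~\ref{sec:trans}). If all eigenvalues are kept, the criterion is equivalent to local exponential stability in the nonlinear system~\eqref{eq:x}--\eqref{eq:k} (Sec.~\ref{sec:nonlin}). Neither addition is used in the main proof.

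As an illustration, take phase oscillators with constant $f$, $g(\phi,\psi)=\sin(\phi-\psi+\alpha)$, and $h(\phi)=\sin(\phi+\beta)$. Then $P=0$, $Q=-\sigma\cos\alpha\sin\beta$, $b=\sigma\sin\alpha$, and $c=\cos\beta$. Equations~\eqref{eq:zeta}--\eqref{eq:kappa} have the characteristic equation
\begin{equation}
\lambda^2+(\epsilon-\sigma\mu\cos\alpha\sin\beta)\lambda-\epsilon\sigma\mu\sin(\alpha+\beta)=0,
\end{equation}
as found in Ref.~\cite{BER21}. For global coupling of $N\ge2$ oscillators, all nontrivial eigenvalues equal $N$. Transverse linear stability thus holds exactly when $\sin(\alpha+\beta)<0$ and $\sigma N\cos\alpha\sin\beta<\epsilon$. If $\cos\alpha\sin\beta>0$, the second inequality fails at large $\sigma$, which is the desynchronization transition reported there.

In summary, the master stability criterion for the networks~\eqref{eq:x}--\eqref{eq:k} with constant nonzero row sum and diagonalizable Laplacian follows from a weighted summation and a scalar integration. The only linear algebra required is an eigenbasis of the $N\times N$ Laplacian, just as for static networks.

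\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material on:\\ A short proof of the master stability criterion for adaptive networks}
\end{center}
\twocolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{1}

\section{Derivation of the master stability criterion by summation}\label{sec:proof}

In this section, we prove the theorem of Ref.~\cite{BER21}.

We say that a function \emph{decays} if it is $O(e^{-\gamma t})$ as $t\to\infty$ for some $\gamma>0$. The largest Lyapunov exponent of a linear system with fundamental matrix $\Phi$ is $\limsup_{t\to\infty}t^{-1}\ln\|\Phi(t)\|$; the limit itself need not exist. Since $\Phi$ has finitely many columns, this exponent is negative exactly when all solutions decay. We admit complex solutions of the real system~\eqref{eq:xi}--\eqref{eq:chi}, as their real and imaginary parts are again solutions.

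\medskip
\noindent\textbf{Theorem.} \textit{Consider a synchronous solution of \eqref{eq:x}--\eqref{eq:k}, where $a_{ij}\in\{0,1\}$, the row sum $r\ne0$ is constant, and $L$ is diagonalizable. This solution is locally stable, i.e., all solutions of \eqref{eq:xi}--\eqref{eq:chi} decay, if and only if $\Lambda(\mu)<0$ for every eigenvalue $\mu$ of $L$.}

\medskip
\noindent\textit{Proof.} Let $uL=\mu u$ with $u\neq0$. For a solution of \eqref{eq:xi}--\eqref{eq:chi}, put $\zeta=\sum_iu_i\xi_i$ and $\kappa=\sum_{i,j}u_ia_{ij}\chi_{ij}$. Then
\begin{equation}
\sum_{i,j}u_ia_{ij}(\xi_i-\xi_j)=\sum_{i,j}u_iL_{ij}\xi_j=\mu\zeta.\label{eq:key}
\end{equation}
Sum Eq.~\eqref{eq:xi} with the weights $u_i$, and Eq.~\eqref{eq:chi} with the weights $u_ia_{ij}$. By \eqref{eq:key} and $a_{ij}^2=a_{ij}$, the result is
\[
\dot\zeta=P\zeta-\mu Q\zeta-b\,\kappa,\qquad
\dot\kappa=-\epsilon(\kappa+\mu\,c\,\zeta).
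\]
Thus $(\zeta,\kappa)$ solves \eqref{eq:zeta}--\eqref{eq:kappa}.

\emph{Necessity.} Choose $i$ with $u_i\neq0$ and, using $r\neq0$, choose $j$ with $a_{ij}=1$. Start from $\xi_i=\zeta_0/u_i$ and $\chi_{ij}=\kappa_0/u_i$, with all other variations zero. Then $(\zeta,\kappa)$ starts from the arbitrary point $(\zeta_0,\kappa_0)$, and it decays because all variations do. Hence $\Lambda(\mu)<0$.

\emph{Sufficiency.} Take any solution of \eqref{eq:xi}--\eqref{eq:chi}. By assumption, $\sum_iu_i\xi_i$ decays for every left eigenvector $u$. These vectors span $\mathbb{C}^N$, so all $\xi_i$ are $O(e^{-\gamma t})$ for some $\gamma\in(0,\epsilon)$. By Eq.~\eqref{eq:chi},
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}\big(e^{\epsilon t}\chi_{ij}\big)
=-\epsilon a_{ij}e^{\epsilon t}c\,(\xi_i-\xi_j)
=O\big(e^{(\epsilon-\gamma)t}\big),\label{eq:link}
\end{equation}
and integration gives $\chi_{ij}=O(e^{-\gamma t})$. \hfill$\square$

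\section{Stability transverse to the synchronization manifold}\label{sec:trans}

In this section, we disregard perturbations that shift all nodes equally. Call the synchronous solution \emph{transversally linearly stable} if all $\xi_i-\xi_j$ and all $\chi_{ij}$ decay for every solution of \eqref{eq:xi}--\eqref{eq:chi}. List the eigenvalues of $L$ with multiplicity as $\mu_1=0,\mu_2,\dots,\mu_N$.

\medskip
\noindent\textit{Under the assumptions of the theorem, the synchronous solution is transversally linearly stable if and only if $\Lambda(\mu_k)<0$ for $k=2,\dots,N$.}

\medskip
\noindent\textit{Proof.} Take an invertible matrix of right eigenvectors for $\mu_1,\dots,\mu_N$ whose first column is $(1,\dots,1)^T$. The rows $u^1,\dots,u^N$ of its inverse are left eigenvectors, and $u^2,\dots,u^N$ form a basis of the row vectors with zero sum. Therefore the sums $\sum_iu^k_i\xi_i$, $k\ge2$, are constant linear combinations of the differences $\xi_i-\xi_j$, and conversely. The necessity step of Sec.~\ref{sec:proof} now applies to $u^2,\dots,u^N$. So does the sufficiency step, because Eq.~\eqref{eq:link} contains only the differences $\xi_i-\xi_j$. \hfill$\square$

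\section{Local exponential stability of the nonlinear network}\label{sec:nonlin}

The derivation in Ref.~\cite{BER21} concerns the linearized equations. In this section, we show that the theorem also holds if local stability is understood as nonlinear exponential stability. We combine Lyapunov's classical quadratic forms with the observation, familiar from Ref.~\cite{HAK83}, that the velocity of a trajectory solves its variational equation.

Write \eqref{eq:x}--\eqref{eq:k} as $\dot z=F(z)$ and the synchronous solution as $z^s(t)$. Equations~\eqref{eq:xi}--\eqref{eq:chi} become $\dot y=\mathrm{D}F(z^s)y$.

\medskip
\noindent\textit{All solutions $y$ decay if and only if there are $C,\eta,\delta>0$ such that every solution $z$ with $|z(0)-z^s(0)|<\delta$ exists for all $t\geq0$ and satisfies}
\begin{equation}
|z(t)-z^s(t)|\le Ce^{-\eta t}\,|z(0)-z^s(0)|.\label{eq:exp}
\end{equation}

\noindent\textit{Proof.} If \eqref{eq:exp} holds, difference quotients with respect to the initial value give $|y(t)|\le Ce^{-\eta t}|y(0)|$.

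Conversely, let all solutions $y$ be $O(e^{-\gamma t})$ with $\gamma>0$. One of them is $\dot z^s$, so $z^s(t)$ converges to an equilibrium $z_*$. Put $J=\mathrm{D}F(z_*)$. The linear map $H\mapsto J^TH+HJ+2\eta H$ on real symmetric matrices is invertible for all but finitely many $\eta$. Fix such an $\eta\in(0,\gamma)$, and let $H$ be the preimage of $-\mathbb{I}$. By continuity, there is $\rho>0$ such that
\begin{equation}
w^TH\left[\mathrm{D}F(z)+\eta\mathbb{I}\right]w<0\label{eq:H}
\end{equation}
for all real $w\ne0$ and $|z-z_*|<2\rho$. Choose $t_0$ with $|z^s(t)-z_*|<\rho$ for $t\ge t_0$.

For a real solution $y\neq0$, the function $e^{2\eta t}y^THy$ tends to zero, and by \eqref{eq:H} it decreases strictly for $t\ge t_0$. It is therefore positive at $t_0$. As $y(t_0)\neq0$ is arbitrary, $H$ is positive definite.

The deviation $w=z-z^s$ obeys
\[
\dot w=\int_0^1\mathrm{D}F(z^s+\theta w)\,w\,\mathrm{d}\theta.
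\]
By \eqref{eq:H}, $e^{2\eta t}w^THw$ does not increase after $t_0$ as long as $|w|\le\rho$. During that time $|w(t)|\le Ke^{-\eta(t-t_0)}|w(t_0)|$, where $K\ge1$ depends only on $H$. If $K|w(t_0)|<\rho$, then $|w|$ never reaches $\rho$, so the solution exists and the bound holds for all $t\ge t_0$. On $[0,t_0]$, continuously differentiable dependence on initial values gives $|w(t)|\le C'|w(0)|$ for small $w(0)$. Together these bounds prove \eqref{eq:exp}. \hfill$\square$

\medskip
Exponential stability cannot be replaced by asymptotic stability here. For $d=1$, $f(x)=-x^3$, and $g=h=0$, the state $\bm{s}=0$ is asymptotically stable although $\Lambda\equiv0$. The proof also shows that the criterion with $\mu=0$ included can be met only if $\bm{s}(t)$ tends to an equilibrium. For periodic or chaotic states, the relevant form is that of Sec.~\ref{sec:trans}, which is a statement about the linearized equations.

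\end{document}
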